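# Learning to Play Nash Equilibrium without Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents repeatedly play a finite game. Each knows only his or her own payoffs and sees the actions taken. Sadzik [19] showed that reaching Nash equilibrium in this setting can require an enormous amount of prior agreement on how to learn. We show that no agreement is needed with an opponent who has no regret. One uncoupled learning strategy converges almost surely to its part of an exact Nash equilibrium, in every nondegenerate game and against every Hannan consistent opponent, and it forces the opponent's actions to have the equilibrium frequencies. If the opponent's strategy is computable, or has sublinear description length, her period by period mixed actions converge too, outside a set of rounds of density zero. Nothing is assumed about the rate at which her regret vanishes. A variant also converges against its own counterpart. When a bound on her average regret is known, its square root is the optimal speed of convergence.

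## 1 Introduction

Suppose that you are about to play a game many times with a stranger. You know your own payoffs, but you know neither hers nor the procedure by which she learns. Is there anything you can do, on your own, to make sure that the two of you end up playing a Nash equilibrium?

The known procedures that lead to equilibrium in general games are prescriptions for all the players. Sadzik [19] asked how much agreement is hidden in such a prescription. He exhibited more than exponentially many (in $1/\varepsilon$) uncoupled automata, each of which reaches an $\varepsilon$-equilibrium of every two-by-two game when matched with the right partner, such that no uncoupled partner succeeds with two of them. Unlimited memory does not help the partner. The automata tell each other their payoffs in arbitrary codes, and then stop listening.

This paper shows that a standard requirement of individual rationality removes the problem. A strategy is *consistent*, or has no regret, if in the long run it does as well as every constant action (Hannan [12]). Exponential weights, regret matching and many other rules are consistent [3], [9], [13]. The requirement mentions neither equilibrium nor the other player's way of learning, and two consistent strategies need not approach a Nash equilibrium.

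Our main result is that all consistent strategies have a common partner. It is uncoupled, it observes only realized actions, and it works in every nondegenerate two-player game, hence in almost every game. It converges almost surely to its part of an exact equilibrium. The opponent's actions acquire the equilibrium frequencies along every computably selected set of rounds of positive density. If her strategy is *simple*, meaning that $o(T)$ bits approximately describe its first $T$ rounds, then her mixed actions themselves converge, outside a negligible set of rounds. Computable strategies are simple, and so are finite automata. The result extends to approximate consistency, which finite automata can achieve.

The mechanism is as follows. At a mixed equilibrium $(x^*,y^*)$ the opponent is indifferent, so playing $x^*$ gives her no reason to play $y^*$. But a small tilt of $x^*$, directed against her predicted deviation, makes every deviation do worse than $y^*$. A consistent opponent can afford such deviations only rarely. The work lies in finding $x^*$, $y^*$ and the direction of the tilt without knowing her payoffs, when she may mislead us for an arbitrarily long time.

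We then show that the players need not agree on who teaches whom, and we find the optimal speed of convergence when a regret bound is known. Finally, we show that nondegeneracy, simplicity and the restriction to two players cannot be dropped, and that a common partner cannot itself be consistent.

Uncoupled procedures leading to Nash equilibrium were found by Foster and Young [7], [8], Germano and Lugosi [10], and Hart and Mas-Colell [15], alongside the impossibility result of [14]. Kakade and Foster [16] and Foster and Hart [6] reach equilibrium through calibrated forecasts that the players share. Toonsi and Shamma [21] obtain local convergence for heterogeneous dynamics designed for the game at hand. In all this work the rules of the players are specified together.

The closest result is that of Dinh, Tran-Thanh, Nguyen and Zemkoho [5]. They show that in a zero-sum game a player who knows the payoff matrix and observes mixed actions can bring about convergence, by perturbing his minimax strategy against the opponent's deviations. Their opponents are several standard algorithms and, more generally, no-regret algorithms with a stability property. For these they obtain convergence along all rounds. Our tilt is related to their perturbation. What is new is that the game is general-sum, the opponent's payoffs are unknown, and consistency alone drives the argument.

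Other work on teaching has different goals or instruments. Schipper [20] and Deng, Schneider and Sivan [4] study teaching for the Stackelberg payoff. When the learner's payoffs are unknown, Brown, Schneider and Vodrahalli [2] simulate best-response queries against a learner with a regret bound, while Zhang, Ma and Mazumdar [26] prove an impossibility result for general no-regret learners. Arunachaleswaran, Collina and Schneider [1] describe the time averages that can be induced against a known algorithm. Zhang et al. [24] steer learners with payments, and Zhang, Du and Dong [25] steer known continuous-time dynamics in a known game.

We borrow the fixed-point method of forecasting from [16] and from Vovk, Takemura and Shafer [23]. The idea of running through candidate strategies until one stops failing comes from adaptive control (Mårtensson [17]) and from the theory of communication without a common language (Goldreich, Juba and Sudan [11]).

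Section 2 sets up the model. Section 3 states the main results, and Section 4 treats speed and limitations. All proofs are in Section 5.

## 2 Framework

A game is a pair of matrices $A,B\in[0,1]^{m\times n}$, $m,n\ge2$, giving the payoffs of player 1 (he) and player 2 (she). Mixed actions lie in the simplices $\Delta^m$ and $\Delta^n$, and pure actions are identified with unit vectors $e_j$. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm.

A game is *nondegenerate* if no mixed action with $k$ actions in its support has more than $k$ pure best responses. Almost every game is nondegenerate (see von Stengel [22]).

The game is played in rounds $t=1,2,\dots$ with perfect monitoring. A *strategy* maps finite histories of action pairs to mixed actions. The mixed actions in round $t$ are $x_t,y_t$, and the realized actions are $a_t,b_t$.

**Definition 1** A *learning strategy* assigns a strategy to every game. It is *uncoupled* if the assignment depends only on the player's own payoff matrix.

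**Definition 2** The regret of player 2 is
$$\mathrm{Reg}_T=\max_j\sum_{t\le T}a_t^\top B(e_j-b_t).$$
Her strategy is *$\rho$-consistent* if, against every strategy of player 1, $\limsup_T \mathrm{Reg}_T/T\le\rho$ almost surely. It is *consistent* if it is $0$-consistent. The same terms apply to player 1.

List the computable, rational-valued strategies of player 2 as $\sigma^1,\sigma^2,\dots$, in order of the length of their shortest programs.

**Definition 3** The *description length* of a strategy $\sigma$ is
$$\ell_\sigma(T)=\inf_l\Big\{\log(l+1)+T\max_h|\sigma(h)-\sigma^l(h)|\Big\},$$
where $h$ ranges over the histories of length less than $T$ that $\sigma$ does not rule out. The strategy is *simple* if $\ell_\sigma(T)=o(T)$.

**Example 1** (Exponential weights) Let $y_t(j)$ be proportional to $\exp(t^{-1/2}\sum_{\tau<t}a_\tau^\top Be_j)$. These mixed actions have regret $O(\sqrt T)$ against every sequence, so the strategy is consistent [3]. Rounding $B$ shows that $\ell_\sigma(T)=O(\log T)$ for arbitrary real payoffs. We write $H$ for a version whose probabilities are rounded to rationals within $1/t$. It is computable when $B$ is rational.

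**Example 2** (Finite automata) Take an automaton as in [19], with arbitrary real play and transition probabilities. Here $y_t$ is the distribution of its action given the public history. Each $y_t(j)$ is a ratio of polynomials in those probabilities, of degree $O(t)$ and with nonnegative coefficients. Rounding the probabilities with relative error $T^{-3}$ shows that $\ell_\sigma(T)=O(\log T)$. Restarting $H$ every $N$ rounds gives a finite automaton that is $O(N^{-1/2})$-consistent.

**Definition 4** Play *converges* to $(x^*,y^*)$ if
$$\frac1T\sum_{t\le T}\big(|x_t-x^*|+|y_t-y^*|\big)\to0 .$$

Equivalently, $(x_t,y_t)\to(x^*,y^*)$ outside a set of rounds of density zero. This concerns period by period behavior, not only empirical frequencies. Exceptional rounds must be allowed, since a consistent player may do anything on a set of density zero. The notion corresponds to convergence "$1-\delta$ of the time" in [19], with $\delta=0$. We use distance to an equilibrium in place of supported $\varepsilon$-equilibrium because strategies like exponential weights never drop an action from their support.

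Finally, a *test* is a computable function $\chi$ from histories to the rationals in $[0,1]$. We write $\chi_t$ for its value at the history preceding round $t$.

## 3 Convergence without Coordination

### 3.1 A Common Partner

**Theorem 1** *There is an uncoupled learning strategy $L^*$ for player 1 with the following property. In every nondegenerate game, against every consistent strategy $\sigma$, almost surely there is a Nash equilibrium $(x^*,y^*)$ such that*

*i) $|x_t-x^*|\to0$;*

*ii) $\big|\frac1T\sum_{t\le T}\chi_t(b_t-y^*)\big|\to0$ for every test $\chi$;*

*iii) if $\sigma$ is simple, $\frac1T\sum_{t\le T}|y_t-y^*|\to0$, so that play converges to $(x^*,y^*)$.*

*Moreover, for every nondegenerate game and $\varepsilon>0$ there is $\rho>0$ such that the same holds against every $\rho$-consistent $\sigma$, with "$\to0$" replaced by "has limit superior at most $\varepsilon$".*

**Remark 1** The equilibrium may depend on the realized path. By i) and ii), against every consistent opponent the empirical distribution of action pairs converges to $x^*\otimes y^*$, and the average regret of player 1 vanishes.

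**Remark 2** The theorem is about what is possible without agreement. The strategy $L^*$ uses unbounded memory and the lists of computable strategies and tests. We claim neither that it is computable nor a bound on the time it takes to settle.

Here is an outline of the proof. A forecasting lemma lets player 1 act as if he saw the opponent's mixed action in advance. His own payoffs leave finitely many candidates for $y^*$. A hypothesis consists of such a candidate and a small simplex of his own mixed actions, each vertex of which is supposed to favor one action of the opponent. He uses the simplex to penalize deviations from the candidate.

Trying hypotheses in turn would give approximate convergence. Exact convergence is harder. Player 1 must refine his hypothesis forever, and a slow opponent makes infinitely many refinements fail. So he keeps a stack of nested hypotheses, and after a failure he falls back by only one level.

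This creates a new danger. A false hypothesis may reward deviations instead of penalizing them. The opponent can then use her gains to keep playing a non-equilibrium action without regret, and the hypothesis may never be discarded. To exclude this, player 1 checks his hypothesis with short queries at $n$ different scales. Each action of the opponent can corrupt the answers at no more than one scale, and a counting argument shows that some scale is reliable.

### 3.2 No Agreement on Roles

Theorem 1 has a teacher and a learner. The next result shows that these roles need not be assigned in advance.

**Theorem 2** *There are uncoupled learning strategies $L_1^\circ$ and $L_2^\circ$ with the following property. In every nondegenerate game, if player $i$ uses $L_i^\circ$ and the other player uses either $L_{3-i}^\circ$ or a simple consistent strategy, then play converges almost surely to a Nash equilibrium.*

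Sadzik measures coordination by the number of learning strategies that a player needs in order to have a successful partner for every converging learning strategy in the opponent's class. For his classes this number is more than exponential in $1/\varepsilon$. Take success to mean almost sure convergence to Nash equilibrium in every nondegenerate game.

**Corollary 1** *Let the class of each player $i$ consist of $L_i^\circ$ and all uncoupled learning strategies that are simple and consistent in every game. The coordination measure of these classes is one.*

## 4 Speed and Limitations

**Theorem 3** *i) Let $r:\mathbb N\to(0,1]$ be nonincreasing and tend to zero, with $r(t+1)\ge r(t)/2$ and $r(t)\ge(\log t/t)^{1/4}$ for large $t$. There is an uncoupled learning strategy for player 1 with the following property. In every nondegenerate game, if $\mathrm{Reg}_T\le O(Tr(T)^2)$ almost surely and $\ell_\sigma(T)=O(Tr(T)^2)$, then almost surely there is a Nash equilibrium with*
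$$|x_T-x^*|+\frac1T\sum_{t\le T}|y_t-y^*|=O(r(T)).$$

*ii) For every rational $\beta\in(0,1/4)$ there is a computable strategy of player 2 in matching pennies such that, against every strategy of player 1, almost surely $\mathrm{Reg}_T\le O(T^{1-2\beta})$ and*
$$\liminf_T\;T^{\beta}\cdot\frac1T\sum_{t\le T}\big(|x_t-x^*|+|y_t-y^*|\big)>0 .$$

The implied constants may depend on the game and the path. Against exponential weights, part i) gives the speed $(\log T/T)^{1/4}$. Part ii) applies even to a player who knows the opponent's payoffs and strategy. So in this range, ignorance of both costs nothing in the worst-case exponent.

**Theorem 4** *Let $\delta>0$.*

*i) There is a nondegenerate game in which, for every consistent strategy of player 1, some computable consistent strategy of player 2 prevents convergence to Nash equilibrium with probability at least $1-\delta$.*

*ii) There is a degenerate game, and a computable consistent strategy of player 2, with which no strategy of player 1 produces convergence to Nash equilibrium.*

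*iii) In matching pennies, for every strategy of player 1 there is a consistent strategy of player 2 such that, with probability at least $1-\delta$, every $y_t$ is pure.*

*iv) In an open set of three-player games, two players have simple consistent strategies that prevent convergence to Nash equilibrium whatever the third player does.*

Part i) says that a common partner must be willing to incur regret against some inconsistent opponents. Part iii) explains why Theorem 1 iii) restricts the opponent's strategy. It is a diagonal argument in the spirit of Nachbar [18].

## 5 Appendix

By Azuma's inequality and the Borel–Cantelli lemma, a sum of $T$ bounded martingale differences is almost surely $O(\sqrt{T\log T})$. We use this without further comment.

A *response rule* chooses in each round a continuous map $F_t:\Delta^n\to\Delta^m$, as a function of earlier points $p_1,\dots,p_{t-1}\in\Delta^n$. Given $p_t$, it plays $x_t=F_t(p_t)$. Put
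$$R_T=\max_j\sum_{t\le T}x_t^\top B(e_j-p_t).$$

**Lemma 1** *i) There are forecasts $f_t\in\Delta^n$, determined by the history before round $t$, such that under any pair of strategies, almost surely*
$$\sum_{t\le T}\|f_t-y_t\|^2=O\big(\ell_\sigma(T)+\sqrt{T\log T}\big).\tag{1}$$

*ii) For every response rule, player 1 can choose $p_t$ as a function of the history before round $t$, without knowing $B$ or $\sigma$, so that almost surely:*

- *(1) holds with $p_t$ in place of $f_t$;*
- *$|R_T-\mathrm{Reg}_T|=O(\sqrt{T\log T})$;*
- *$\sum_{t\le T}\chi_t(b_t-p_t)=O(\sqrt T)$ for every test $\chi$.*

**Proof.** (Lemma 1) i) This is the usual aggregation of experts [3]. Let $\sigma_t^l$ be the value of $\sigma^l$ before round $t$. Let $f_t$ be the average of the $\sigma^l_t$ with weights
$$\frac1{l(l+1)}\exp\Big(-\tfrac14\sum_{\tau<t}\|\sigma^l_\tau-b_\tau\|^2\Big).$$
The function $p\mapsto\exp(-\|p-b\|^2/4)$ is concave on $\Delta^n$. So in round $t$ the total weight is multiplied by at most $\exp(-\|f_t-b_t\|^2/4)$. Comparing the total weight with that of $\sigma^l$, and optimizing over $l$, gives
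$$\sum_{t\le T}\|f_t-b_t\|^2\le\sum_{t\le T}\|y_t-b_t\|^2+O(\ell_\sigma(T)).\tag{2}$$
Since $\|f_t-b_t\|^2-\|y_t-b_t\|^2-\|f_t-y_t\|^2$ is a bounded martingale difference, (1) follows.

ii) List the tests as $\chi^1,\chi^2,\dots$. Define the Hilbert space vectors
$$\phi_t(p)=\big(F_t(p),\,f_t-p,\,(2^{-l}\chi^l_t)_l\big),\qquad Z_t=\sum_{\tau\le t}\phi_\tau(p_\tau)\otimes(b_\tau-p_\tau).$$
The functions $g_j(p)=\langle Z_{t-1},\phi_t(p)\otimes e_j\rangle$ are continuous. By Kakutani's theorem there is $p_t$ with $\sum_jp_t(j)g_j(p_t)=\max_jg_j(p_t)$. Whatever $b_t$ is, the increment of $Z$ then has a nonpositive inner product with $Z_{t-1}$. Hence $\|Z_T\|=O(\sqrt T)$.

The last component of $Z_T$ gives the claim about tests. The first gives the claim about $R_T$, because $(a_t-x_t)^\top B(e_j-b_t)$ is a martingale difference. Finally,
$$\|p_t-b_t\|^2\le\|f_t-b_t\|^2+2(f_t-p_t)\cdot(b_t-p_t).$$
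So, by the second component, (2) holds for $p_t$ up to $O(\sqrt T)$, and (1) follows as before. ∎

### 5.1 Theorem 1

The theorem will follow from a deterministic statement.

**Proposition 1** *There is a response rule, depending only on $A$, with the following property. For every nondegenerate game $(A,B)$ and $\varepsilon>0$ there is $\rho>0$ such that, for every sequence $(p_t)$ with $\limsup R_T/T<\rho$, some Nash equilibrium satisfies*
$$\limsup_t|x_t-x^*|\le\varepsilon,\qquad\limsup_T\frac1T\sum_{t\le T}|p_t-y^*|\le\varepsilon .$$

If $A$ is part of no nondegenerate game, the rule is arbitrary. From now on fix a nondegenerate game.

**Targets.** Call $y\in\Delta^n$ a *target* if its support $J$ and the set $I$ of pure best responses to it have the same size $k$. The targets depend only on $A$. For a given target, let $o$ be the uniform distribution on $J$, and put
$$\mu=\min_{j\in J}y(j),\qquad\theta=\frac1{4k^2},\qquad\kappa=\frac{\mu}{2k^2},$$
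$$u(x,p)=x^\top B(p-y),\qquad u(x,j)=u(x,e_j),\qquad\Phi(x)=\max_ju(x,j).$$
Since $\sum_jy(j)u(x,j)=0$, we have $0\le\Phi\le1$. For $x\in\Delta(I)$, the pair $(x,y)$ is a Nash equilibrium exactly when $\Phi(x)=0$.

For $p\in\Delta^n$ put
$$w=\sum_{j\notin J}p(j),\qquad v(j)=p(j)-(1-w)y(j)\ \ (j\in J),\qquad d(p)=\max_{j\in J}\Big(1-\frac{p(j)}{y(j)}\Big).$$
The coordinates of $v$ sum to zero, and
$$u(x,p)=\sum_{j\in J}v(j)u(x,j)+\sum_{j\notin J}p(j)u(x,j),\qquad d(p)\le w+|v|/\mu .\tag{3}$$
The vector $p-(1-d(p))y$ is nonnegative and has total mass $d(p)\in[0,1]$. Therefore
$$u(x,p)\le\Phi(x)\,d(p),\qquad|p-y|\le2d(p).\tag{4}$$
Along a sequence $(p_t)$, define
$$G_t(j)=\sum_{\tau\le t}u(x_\tau,j),\qquad U_t=\sum_{\tau\le t}u(x_\tau,p_\tau),\qquad D_t=\frac1t\sum_{\tau\le t}d(p_\tau).$$
These sums start at round 1, whichever targets were pursued earlier. Player 1 knows $D_t$. We have $R_t=\max_jG_t(j)-U_t$ and $\sum_jy(j)G_t(j)=0$. So whenever $R_t\le\rho t$,
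$$0\le\max_jG_t(j)\le U_t+\rho t,\qquad G_t(j)\ge-(U_t+\rho t)/\mu\quad(j\in J).\tag{5}$$

**Lemma 2** *There are finitely many targets. If $(x^*,y)$ is a Nash equilibrium, then $y$ is a target, $x^*$ has support $I$, and $J$ is the set of pure best responses to $x^*$. The map $\xi\mapsto(u(\xi,j))_{j\in J}$ is a linear bijection from $\{\xi\in\mathbb R^I:\sum_i\xi(i)=0\}$ onto $\{\psi\in\mathbb R^J:y\cdot\psi=0\}$. For some $c>0$,*
$$\Phi(x)\ge c\,|x-x^*|\quad\text{on }\Delta(I).\tag{6}$$
*In particular, there are finitely many equilibria.*

**Proof.** (Lemma 2) Take a mixed action with support of size $k$ and with $k$ pure best responses. No nonzero displacement within its support keeps these responses tied. Otherwise we could move in that direction until the support shrinks or a new best response appears, contradicting nondegeneracy. Hence a target is determined by $(I,J)$.

At an equilibrium, each support is contained in the set of best responses to the other mixed action. Nondegeneracy forces all four sets to have the same size. The observation above, applied to $x^*$, shows that the linear map is injective, and both spaces have dimension $k-1$. Finally, $\max_{j\in J}u(x,j)$ is a continuous, positively homogeneous function of $x-x^*$ that is positive away from zero. This gives (6). ∎

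**Simplices.** A *simplex* is an injective affine map $S:\Delta(J)\to\Delta(I)$. We also write $S$ for its image. For $\lambda>0$, call it *$\lambda$-aligned* if
$$\big|u(S(q),j)-\lambda\,(q(j)-y\cdot q)\big|\le\theta\lambda\qquad\text{for all }q\in\Delta(J),\ j\in J .$$
Thus at $S(q)$ the payoffs of the actions in $J$ are roughly $\lambda q$, up to a common constant.

If $q$ has a unique largest coordinate, denote its index by $j_q$. The next lemma says that alignment can be recognized from finitely many approximate best responses.

**Lemma 3** *Let $k\ge2$ and $\lambda_0=1/(1-\mu)$. There are $\nu\in(0,1]$ and a finite set $\Gamma\subset\Delta(J)$, depending only on $y$, with the following properties. The set $\Gamma$ contains the vertices, and each of its points has a unique largest coordinate. If affine functions $(\psi_j)_{j\in J}$ on $\Delta(J)$ satisfy*
$$\sum_jy(j)\psi_j=0,\qquad1-\nu\le\max_{j,q}\psi_j(q)\le1,\qquad\psi_{j_q}(q)\ge\max_j\psi_j(q)-\nu\ \ (q\in\Gamma),$$
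*then $|\psi_j(q)-\lambda_0(q(j)-y\cdot q)|\le\theta\lambda_0$ for all $j$ and $q$.*

**Proof.** (Lemma 3) Suppose not. For each $N$ take a counterexample for $\nu=1/N$ and for the set of all points with a unique largest coordinate and denominators at most $N$. The functions take values in $[-1/\mu,1]$, so a subsequence converges to some $(\psi_j)$. By density and continuity, $\psi_j(q)$ is maximal among the $\psi$'s whenever $q(j)$ is a maximal coordinate.

Hence $\psi_j-\psi_{j'}$ vanishes where $q(j)$ and $q(j')$ are both maximal. That set spans the hyperplane $q(j)=q(j')$ in the affine hull of $\Delta(J)$. So
$$\psi_j-\psi_{j'}=\lambda_{jj'}\,(q(j)-q(j')),\qquad\lambda_{jj'}=\lambda_{j'j}\ge0 .$$
For distinct $j,j',j''$, adding the three cyclic differences and evaluating at $e_j$ gives $\lambda_{jj'}=\lambda_{jj''}$. Thus all these numbers equal one $\lambda$. Averaging over $j'$ with weights $y(j')$ gives $\psi_j=\lambda(q(j)-y\cdot q)$. The maximum of these functions is $1$, so $\lambda=\lambda_0$. This contradicts the choice of the counterexamples. ∎

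For $k=1$ put $\nu=1$ and $\Gamma=\Delta(J)$.

**Control.** Given a simplex $S$ and a point $z\in\Delta(I)$, the *control map* in round $t$ sends $p$ to
$$x=(1-\alpha)z+\alpha S(\hat q),\qquad\hat q=o-\frac{v}{k|v|},\qquad\alpha=\min\big\{1,\ t\,(|v|-8k^2w)^+\big\}.$$
When $v=0$ we have $\alpha=0$, and we set $x=z$. The map is continuous because $\alpha\le t|v|$. Note that $\hat q\in\Delta(J)$ and $v\cdot\hat q=-\|v\|^2/(k|v|)\le-|v|/k^2$.

**Lemma 4** *Let $S$ be $\lambda$-aligned, and let $x$ be given by the control map.*

*i) If $\Phi\le\lambda$ on $S$, then $u(x,p)\le\Phi(z)d(p)$.*

*ii) If $u(\cdot,j)\le-9\lambda$ on $S$ for all $j\notin J$, and $z=S(q)$ with $\max_j|q(j)-o(j)|\le\theta$, then $u(x,p)\le-\kappa\lambda\,d(p)+\lambda/t$.*

**Proof.** (Lemma 4) i) If $\alpha>0$ then $w\le|v|/(8k^2)$, and (3) gives
$$u(S(\hat q),p)\le\lambda\big(-|v|/k^2+\theta|v|+w\big)\le0 .$$
Now use linearity in $x$, and apply (4) to $z$.

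ii) Here $x=S((1-\alpha)q+\alpha\hat q)$ and $v\cdot q\le\theta|v|$. By (3),
$$u(x,p)\le\lambda|v|\,(2\theta-\alpha/k^2)-9\lambda w .$$
Since $\alpha|v|\ge|v|-8k^2w-1/t$, this is at most $-\lambda\big(|v|/(2k^2)+w\big)+\lambda/t$. The bound on $d(p)$ in (3) finishes the proof. ∎

**The rule.** A *node* is a triple $N=(y,s,S)$, where

- $y$ is a target;
- $s$ is a power of $1/2$ with $s\le\min\{\mu\nu/5,\ \kappa^2/40\}$, so that in particular $s^2\le\theta$;
- $S$ is a simplex of diameter at most $s$, whose vertices have coordinates in $s^{2n+2}\mathbb Z$.

Only finitely many nodes have $s$ above a given positive number. Each node has nested *scales*
$$S_i(q)=S\big(o+s^{2i}(q-o)\big),\qquad i=0,\dots,n .$$
We call $S_n$ the *core*. A node has three kinds of steps, described here as starting after round $t_0$. In each, $i<n$.

1. *Control phase $(i,z)$*, for a rational point $z$ of the core. Use the control map for $S_i$ and $z$ through round $t=(t_0+1)^2$. The phase is *passed* if $D_t\le s^2$ and the average of the $x_\tau$ over the phase lies in the core.
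2. *Query $(i,q)$*, for $q\in\Gamma$. Play $S_i(q)$ for $\lceil st_0\rceil$ rounds. The query is *passed* if the average of the $p_\tau$ over these rounds gives weight at least $1-s$ to $j_q$.
3. *Call $(i,N')$*, for a node $N'=(y,s',S')$ with $s'\le s/2$ and $S'\subseteq S_i$. Start a run of $N'$. The call ends when that run fails, or as soon as $D_t>s$.

A *task* consists of a control phase $(i,z)$, then a query or a call with the same $i$, and then the control phase $(i,z)$ again. A *run* of $N$ performs tasks in a fixed order in which every task occurs infinitely often.

The run *fails* when one of its own control phases or queries is not passed, or when $D_t>\sqrt s$ in some round after its first control phase. When a run fails, or the call that started it ends, it stops together with all the runs below it.

The response rule goes through a list in which every node occurs infinitely often, and runs each node until it fails. Nothing in this description refers to $B$.

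**Conventions.** A *$\rho$-path* is a sequence $(p_t)$ with $\limsup R_T/T<\rho$. On a $\rho$-path, (5) holds in all late rounds. Constants in $O(\rho)$ may depend on the game and on the nodes under discussion, but not on the path. The terms $o(1)$ vanish as the round number grows. At most $\sqrt t$ rounds precede a control phase that ends in round $t$, so they contribute $o(t)$ to every sum.

Suppose a query starts after a late round $t$, plays $x$ for $M=\lceil st\rceil$ rounds, and meets the average $\bar p$. Then $R_{t+M}\le\rho(t+M)$ gives, for every action $j$,
$$M\big(u(x,j)-u(x,\bar p)\big)\le\rho(t+M)+U_t-G_t(j).\tag{7}$$

Call a node $(y,s,S)$ *good* if there is an equilibrium $(x^*,y)$ such that

- (G1) $x^*$ lies in the interior of the core, relative to $\Delta(I)$;
- (G2) each $S_i$, $i<n$, is $\lambda_i$-aligned for some $\lambda_i\le1$, and $u(\cdot,j)\le-9\lambda_i$ on $S_i$ for all $j\notin J$;
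- (G3) $j_q$ is the only pure best response to $S_i(q)$, for all $q\in\Gamma$ and $i<n$.

Call a node *persistent* if, for every $\rho>0$, there is a $\rho$-path on which a single run of the node completes infinitely many tasks.

**Proof.** (Proposition 1)

**Claim 1.** *For every equilibrium $(x^*,y)$ and every sufficiently small power $s$ of $1/2$, there is a good node $(y,s,S)$.*

(Proof Claim 1) By Lemma 2 there is an affine map $\xi$ from $\Delta(J)$ to the displacements within $I$, with $\xi(o)=0$ and $u(\xi(q),j)=q(j)-y\cdot q$ for $j\in J$. It is injective. Let $\lambda=c's$, where $c'>0$ is a constant small enough that $\lambda\xi(\Delta(J))$ has diameter at most $s/2$. Rounding the vertices of $x^*+\lambda\xi$ to the grid gives
$$S(q)=x^*+\lambda\xi(q)+O(s^{2n+2}).\tag{8}$$
Put $\lambda_i=\lambda s^{2i}$. For each $i\le n$, the map $(S_i-x^*)/\lambda_i$ tends to $\xi$ uniformly as $s\to0$. Also, $x^*$ has support $I$ and $u(x^*,j)<0$ for $j\notin J$. So for small $s$ we obtain a node satisfying (G1)–(G3).

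**Claim 2.** *Let $N$ be good. For all sufficiently small $\rho$, on every $\rho$-path, a run of $N$ that starts late enough never fails. In each round $t$ of one of its control phases $(i,z)$, begun after round $t_0$,*
$$D_t\le D_{t_0}+\frac{U_{t_0}^+/t_0+\rho+o(1)}{\kappa\lambda_i}.\tag{9}$$

(Proof Claim 2) The point $z$ lies in $S_{i+1}$ and $s^2\le\theta$, so Lemma 4 ii) applies to $S_i$. Summing it gives
$$U_t+\kappa\lambda_i\sum_{t_0<\tau\le t}d(p_\tau)\le U_{t_0}+1+\log t .\tag{10}$$
By (5), $U_t\ge-\rho t$, and (9) follows.

At the end of the phase, $U_{t_0}\le t_0=o(t)$. So (10) gives $U_t\le o(t)$ and $D_t\le O(\rho)+o(1)$. By (5), the average $\bar x$ over the phase has $\Phi(\bar x)\le\rho+o(1)$. By (6) and (G1), the phase is passed when $\rho$ is small and $t$ is late.

A query follows a control phase, so at its start $U_t\le o(t)$. By (5) and (7), $u(x,j_q)-u(x,\bar p)\le O(\rho)+o(1)$. By (G3) the query is passed.

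It remains to check that $D_t\le\sqrt s$ after the first control phase. The middle step of a task starts with $D_t\le s^2$ and $U_t\le o(t)$. During that step $D_t\le2s$, because a query is short and a call ends as soon as $D_t>s$. All play during the step lies in $S_i$, where $\Phi\le2\lambda_i$ by (G2). So by (4), the step ends in a round $t_0$ with $U_{t_0}\le(4s\lambda_i+o(1))t_0$. By (9), throughout the next control phase
$$D_t\le2s+4s/\kappa+O(\rho)+o(1).$$
This is less than $\sqrt s$ for small $\rho$ and late $t$, since $s\le\kappa^2/40$. The first control phase of the following task starts with $D_{t_0}\le s^2$ and $U_{t_0}\le o(t_0)$, so (9) covers it as well.

**Claim 3.** *Let $N$ be persistent. Then there is $i<n$ such that, for every $z$, in every round of a control phase $(i,z)$,*
$$u(x_t,p_t)\le\Phi(z)\,d(p_t).\tag{11}$$
*Moreover, the core contains a point $x^*$ with $\Phi(x^*)=0$.*

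(Proof Claim 3) If $k=1$ then $x_t=z$, and (11) is (4). Let $k\ge2$.

*Step 1: a reliable scale.* Let $P_i$ be the maximum of $\Phi$ on $S_i$. It is attained at a vertex, by some action $j_i$. It is positive, because $\Phi$ has at most one zero in $\Delta(I)$ by (6). We claim that for some $i<n$,
$$u(S(o),j_i)\ge-2s^2P_i .\tag{12}$$
Every point of $S_{i+1}$ has the form $(1-s^2)S(o)+s^2x$ with $x\in S_i$. So if (12) fails for $i$, then $u(\cdot,j_i)<0$ on $S_{i+1}$, and $j_i$ differs from $j_{i+1},\dots,j_n$. If (12) failed for all $i<n$, player 2 would have $n+1$ distinct actions.

Fix $i<n$ satisfying (12), and write $P=P_i$ and $j^*=j_i$. The values of $u(\cdot,j^*)$ at the $k$ vertices of $S_i$ are at most $P$ and have average at least $-2s^2P$. Hence each is at least $-kP$. On $S_{i+1}$, and so on the core, it follows that
$$u(\cdot,j^*)\ge-(k+2)s^2P\ge-2s^2P/\mu .\tag{13}$$

*Step 2: this scale is aligned.* Fix $q\in\Gamma$, and let $x=S_i(q)$. Take a $\rho$-path on which a run of $N$ completes infinitely many tasks. There are arbitrarily late rounds $t$ in which a passed control phase at scale $i$ ends and is followed by a passed query $(i,q)$.

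By (4) and $D_t\le s^2$, we have $U_t\le(s^2P+o(1))t$. For every $j\in J\cup\{j^*\}$,
$$G_t(j)\ge-\big(2s^2P/\mu+O(\rho)+o(1)\big)t .$$
For $j\in J$ this follows from (5). For $j^*$ it follows from (13), since the average over the phase lies in the core. Now (7) gives
$$u(x,j)\le u(x,\bar p)+3sP/\mu+O(\rho)+o(1).$$
The query is passed, $u(x,\cdot)\le P$, and $u(x,j_q)\ge-P/\mu$. Therefore $u(x,\bar p)\le u(x,j_q)+2sP/\mu$. Let $t\to\infty$ and then $\rho\to0$. Since $5s/\mu\le\nu$,
$$u(S_i(q),j)\le u(S_i(q),j_q)+\nu P\qquad(q\in\Gamma,\ j\in J\cup\{j^*\}).$$
At the vertex where $j^*$ attains $P$, this shows that some action in $J$ attains at least $(1-\nu)P$. So the functions $\psi_j=u(S_i(\cdot),j)/P$ satisfy the hypotheses of Lemma 3. Hence $S_i$ is $\lambda$-aligned with $\lambda=P/(1-\mu)\ge P$, and Lemma 4 i) gives (11).

*Step 3: the core contains an equilibrium action.* This step applies for every $k\ge1$. Let $\varphi$ be the minimum of $\Phi$ on the core, and let $z$ be a rational point of the core. On a $\rho$-path given by persistence, consider a late passed control phase $(i,z)$ ending in round $t$. By (11),
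$$U_t\le\big(s^2\Phi(z)+o(1)\big)t .\tag{14}$$
The average over the phase lies in the core, so $\max_jG_t(j)\ge(\varphi-o(1))t$. By (5), $\varphi\le s^2\Phi(z)+\rho$. This holds for all $\rho>0$ and for a dense set of points $z$ of the core. Thus $\varphi\le s^2\varphi$, and $\varphi=0$.

**Claim 4.** *No node is persistent.*

(Proof Claim 4) Suppose that $N=(y,s,S)$ is persistent, and take $i$ and $x^*$ from Claim 3. Then $(x^*,y)$ is an equilibrium, and $x^*$ lies in the relative interior of $S_i$. By Claim 1 there is a good node $N'=(y,s',S')$ with $s'\le s^2$ and $S'\subseteq S_i$.

Having fixed $N'$, take a small $\rho$ and a rational point $z$ of the core of $N$ with $\Phi(z)\le\rho$. Take a $\rho$-path on which a run of $N$ completes infinitely many tasks. Consider a late task of that run in which the control phase $(i,z)$ ends in round $t_0$ and is followed by the call $(i,N')$.

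We have $D_{t_0}\le s^2$, and $U_{t_0}\le(\rho+o(1))t_0$ by (14). Apply Claim 2 to $N'$. During its first control phase, $D_t\le s^2+O(\rho)+o(1)\le s$ by (9). The run of $N'$ does not fail, so afterwards $D_t\le\sqrt{s'}\le s$. Hence the call never ends. This contradicts the completion of infinitely many tasks.

**End of the proof.** Fix $\varepsilon>0$. By Lemma 2 and compactness there is $\gamma>0$ with the following property. For every target $y$, if $x\in\Delta(I)$ and $\Phi(x)\le\gamma$, then there is an equilibrium $(x^*,y)$, necessarily unique, and $|x-x^*|\le\varepsilon$. Choose $s_0>0$ with $s_0+\sqrt{s_0}\le\gamma/2$ and $2\sqrt{s_0}\le\varepsilon$.

An equilibrium exists, so by Claim 1 a good node exists. Choose $\rho\le\gamma/2$ small enough for Claim 2 to apply to that node. By Claim 4 we can also require that, on $\rho$-paths, no run of any of the finitely many nodes with $s\ge s_0$ completes infinitely many tasks.

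Fix a $\rho$-path. Some top-level run never stops, since otherwise the good node would be started arbitrarily late. A run that never stops and has $s\ge s_0$ must remain forever in one call. The called run then never stops, and its parameter is at most $s/2$. Repeating this, we find a run that never stops, of a node $(y,s,S)$ with $s<s_0$.

In all late rounds $x_t\in S$ and $D_t\le\sqrt s$. By (4), $\limsup\frac1T\sum_{t\le T}|p_t-y|\le\varepsilon$, and $U_t\le\sqrt s\,t$ for late $t$. Since $S$ has diameter at most $s$, every $x\in S$ satisfies $\max_jG_t(j)\ge(\Phi(x)-s-o(1))t$. By (5),
$$\Phi(x)\le s+\sqrt s+\rho\le\gamma .$$
So $S$ lies within $\varepsilon$ of the point $x^*$ for which $(x^*,y)$ is an equilibrium. ∎

**Proof.** (Theorem 1) Let $L^*$ be the rule of Proposition 1, supplied with the forecasts $p_t$ of Lemma 1 ii). It is uncoupled, and almost surely $\limsup R_T/T=\limsup\mathrm{Reg}_T/T$.

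Given $\varepsilon$, take $\rho$ from Proposition 1. Against a $\rho/2$-consistent strategy, the conclusion of the proposition holds almost surely. By Lemma 1, $\sum_{t\le T}\chi_t(b_t-p_t)=o(T)$ for every test. If $\sigma$ is simple, Lemma 1 and the Cauchy–Schwarz inequality give $\sum_{t\le T}|p_t-y_t|=o(T)$. This proves the last statement of the theorem.

Against a consistent strategy, the conclusion of the proposition holds almost surely for all $\varepsilon$ at once. There are finitely many equilibria, so one of them serves for all $\varepsilon$. This gives i)–iii). ∎

### 5.2 Theorem 2

The strategies begin with a convention that uses the familiar device of announcing payoffs through actions. Unlike the automata of [19], they keep checking that the convention is being followed.

**Proof.** (Theorem 2) **Step 1: proposals.** In rounds $t=1,4,9,\dots$ each player announces one more binary digit of his or her payoffs, in a fixed order covering all digits of all entries. Action 1 stands for the digit 0, and any other action for the digit 1.

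Let $E_t$ be the set of profiles that are equilibria of some game compatible with the digits announced before round $t$, each entry being confined to a closed dyadic interval. These sets are nonempty, compact and decreasing. Fix a continuous surjection $\pi:[0,1]\to\Delta^m\times\Delta^n$, and define the *proposal*
$$(\hat x_t,\hat y_t)=\pi\big(\min\pi^{-1}(E_t)\big).$$
The minima are nondecreasing, so the proposals converge to some $(\hat x,\hat y)$. This point lies in every $E_t$, so it is an equilibrium of the announced game.

**Step 2: accounts.** With $f_t$ as in Lemma 1 i), the *account* of player 2 is
$$Z_t=\sum_\tau\tfrac1{\sqrt2}(1,f_\tau)\otimes(b_\tau-\hat y_\tau),$$
summed over the rounds $\tau\le t$ that are not squares. Each term has norm at most $\sqrt2$. She *breaches* the convention if $\|Z_t\|^2>8t^{3/2}$. The account of player 1 is defined symmetrically.

In a round that is not a square, $L_2^\circ$ plays $\hat y_t$ if $\|Z_{t-1}\|\le t^{3/4}$. Otherwise it makes a *correction*: it plays an action whose increment has a nonpositive inner product with $Z_{t-1}$. Such an action exists because the increments average to zero under $\hat y_t$. Define $L_1^\circ$ in the same way.

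Both strategies announce truthfully. If the opponent breaches, they switch for good to the strategy of Theorem 1 for their own role, started afresh but with $f_t$ computed from the whole history.

A player using $L_i^\circ$ never breaches, because $(t^{3/4}+\sqrt2)^2\le8t^{3/2}$ and $8(t-1)^{3/2}+2\le8t^{3/2}$. Freeze the accounts when the convention ends. Then that player's account satisfies $\mathbb E\|Z_t\|^2\le2t$, so a correction in round $t$ has probability at most $2t^{-1/2}$. Hence the sum of $1/t$ over the rounds with corrections is almost surely finite. By Kronecker's lemma, these rounds have density zero.

**Step 3: convergence.** If the players use $L_1^\circ$ and $L_2^\circ$, nobody breaches and the announced game is the true one. Play converges to its equilibrium $(\hat x,\hat y)$.

Now let $L_1^\circ$ face a simple consistent strategy. The case of $L_2^\circ$ is symmetric. If player 2 breaches, the proof of Theorem 1 applies, since finitely many initial rounds affect none of the limits.

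If she never breaches, then $Z_T=o(T)$. As $\hat y_t\to\hat y$, this gives
$$\sum_{t\le T}(f_t-\hat y)\cdot(b_t-\hat y)=o(T).$$
Replacing $b_t$ by $y_t$, and then by $f_t$, changes the sum by $o(T)$ almost surely, by (1). Thus $\sum_{t\le T}\|f_t-\hat y\|^2=o(T)$, and by (1) play converges to $(\hat x,\hat y)$.

Player 1 announced truthfully, so $\hat x$ is a best response to $\hat y$. Also $\mathrm{Reg}_T/T\to\max_j\hat x^\top B(e_j-\hat y)$. By consistency, $\hat y$ is a best response to $\hat x$ under her true payoffs. ∎

### 5.3 Theorem 3

**Proof.** (Theorem 3, part i) We define a response rule and supply it with the forecasts of Lemma 1. By that lemma, almost surely
$$R_T\le O(Tr(T)^2),\qquad\frac1T\sum_{t\le T}|p_t-y_t|=O(r(T)).$$
Fix such a path.

The rule goes through a list in which every node occurs infinitely often. Suppose that it takes up $(y,s,S)$ after round $t_0$, and let $t_1=(t_0+1)^2$. For $t\le t_1$ put $z_t=S(o)$ and $\eta_t=1$. For $t>t_1$ let $z_t$ be the average of $x_{t_0+1},\dots,x_{t-1}$, and put $\eta_t=r(t)/r(t_1)$. In round $t$ the rule uses the control map for the point $z_t$ and the simplex
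$$S^t=z_t+\eta_t\,(S-S(o)).$$
It moves to the next node if $S^t\not\subseteq\Delta(I)$, or if $t\ge t_1$ and $D_t>r(t)$.

*A node that is kept forever gives the result.* By (4), $\frac1T\sum_{t\le T}|p_t-y|\le2r(T)$ and $U_T\le Tr(T)$ for late $T$. Since $\max_jG_T(j)=R_T+U_T$, we get $\Phi(z_{T+1})=O(r(T))$. So $\Phi$ has a zero $x^*$ in $\Delta(I)$, and $|z_T-x^*|=O(r(T))$ by (6). Finally, $|x_T-z_T|\le\eta_T=O(r(T))$.

*Some node is kept forever.* Take a node of the form (8) with $s$ small, and let $\zeta=\theta\lambda/2$. Then $|S(o)-x^*|\le\zeta$. By (8), whenever $|z_t-x^*|\le\zeta\eta_t$, the simplex $S^t$ lies in $\Delta(I)$ and satisfies the hypotheses of Lemma 4 ii) with $\eta_t\lambda$ in place of $\lambda$.

Suppose that $|z_\tau-x^*|\le\zeta\eta_\tau$ for $t_0<\tau\le t$, where $t\ge t_1$. This is true for $t=t_1$. Since $\eta$ is nonincreasing and $t_0\le\sqrt t$, summing Lemma 4 ii) gives
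$$\max_jG_t(j)+\kappa\lambda\eta_t\sum_{t_0<\tau\le t}d(p_\tau)\le R_t+O(\sqrt t)\le O(tr(t)^2),$$
with constants independent of $t_0$. Both terms on the left are nonnegative. Using (6), we obtain
$$|z_{t+1}-x^*|=O(r(t)^2),\qquad D_t=O\big(r(t)\,r(t_1)\big).$$
If $t_0$ is late enough, these are at most $\zeta\eta_{t+1}$ and $r(t)$ respectively. By induction the node is never abandoned. ∎

**Proof.** (Theorem 3, part ii) Denote the actions by $\pm1$, and identify mixed actions with their means. Player 2 receives $(1+a_tb_t)/2$, player 1 receives $(1-a_tb_t)/2$, and the equilibrium is $(0,0)$. Let $\tilde y_t$ be the mixed action recommended by $H$.

In the block of rounds $(N,2N]$, where $N=2^l$, put $\delta=2^{-\lceil\beta l\rceil}$. Player 2 plays $y_t=\delta$ if $|\tilde y_t|<\delta$, and $y_t=\tilde y_t$ otherwise. Once the sum of $a_t(\tilde y_t-y_t)$ over the block exceeds $\delta^2N$, she follows $H$ for the rest of the block.

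This strategy is computable. Each block adds at most $\delta^2N+2\delta$ to the regret of her mixed actions. So $\mathrm{Reg}_T\le O(T^{1-2\beta})$ almost surely.

If the threshold is not exceeded in a block, then $\sum|y_t|\ge\delta N$ over that block. Suppose that it is exceeded. Since $|\tilde y_t-y_t|\le2\delta$, the maximal form of Azuma's inequality gives, almost surely for all late blocks,
$$2\delta\sum|x_t|\ge\delta^2N-O\big(\delta\sqrt{N\log N}\big).$$
In both cases $\sum(|x_t|+|y_t|)\ge\delta N/4$ over every late block. The last block completed by round $T$ has $N\ge T/4$, which proves the claim. ∎

### 5.4 Theorem 4

To *guard* a strategy with a constant $K$ is to follow it until the player's regret first exceeds $K+T^{3/4}$, and to use $H$ from then on. A guarded strategy is consistent. Suppose that, against a given opponent, the original strategy has $\sup_T(\mathrm{Reg}_T-T^{3/4})<\infty$ almost surely. Then for large $K$ the guard is triggered with probability at most $\delta$.

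**Proof.** (Theorem 4) In i) and ii), player 1 chooses $a\in\{\pm1\}$, and player 2 chooses a pair $(c,g)\in\{\pm1\}^2$. Player 1 receives $\mathbf 1\{a=c\}$.

i) Let player 2 receive $0.999\cdot\mathbf 1\{a=g\}+0.001\cdot\mathbf 1\{c=1\}$. The game is nondegenerate, and its only equilibrium is $a=c=g=1$. In the block of rounds $(10^{l-1},10^l]$, let her play $c=(-1)^l$ and choose $g$ by a fresh copy of $H$. Then play does not converge.

Player 1 is consistent, so by round $10^l$ he has matched $c$ at least $(0.9-o(1))10^l$ times. Within block $l$, he therefore plays $(-1)^l$ at least $(0.7-o(1))10^l$ more times than its opposite.

Let $10^l<T\le10^{l+1}$. Either constant choice of $g$ is the minority action in one of the blocks $l-1$ and $l$. Within each block, $H$ matches $a$ as often as the best constant choice, up to errors totalling $o(T)$. So she matches $a$ at least $(0.007-o(1))T$ more times than either constant choice would. This outweighs her loss of at most $0.001T$ from the choice of $c$, so her regret is eventually negative. Now guard her strategy with a large integer $K$.

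ii) Let player 2 receive $\mathbf 1\{a\ne g\}$. She chooses $g$ by $H$, and sets $c$ equal to the value $c_t$ of $g$ to which $H$ gives the larger probability, with $c_t=1$ in case of a tie. This strategy is consistent, because $c$ does not affect her payoff.

Under $y_t$, the event $c=c_t$ has probability one, and the event $g=c_t$ has probability at least $1/2$. In any equilibrium, either $c=c_t$ has probability at most $1/2$, or player 1 plays $c_t$ and $g=c_t$ has probability zero. So $|y_t-y^*|\ge1$ for every $t$ and every equilibrium.

iii) Let player 2 play a pure best response to $x_t$, which is a function of the history. Her regret is almost surely at most $O(\sqrt{T\log T})$. Now guard her strategy with a large $K$.

iv) Let two players choose among rock, paper and scissors, each receiving $1$ for a win and $0$ otherwise. Allow arbitrary perturbations of these payoffs by less than $1/20$, which may depend on the action of the third player.

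Let the two players cycle through the six pairs of distinct actions. In the unperturbed game each earns $1/2$ per round on average, while every constant action earns $1/3$. So in the perturbed game their regrets are bounded above by a constant, whatever the third player does, and guards with a large $K$ are never triggered.

For the strategies to be simple, let the guard in round $T$ compute regret from payoffs rounded to within $1/T$. This changes the regret by at most $2$, so it affects neither consistency nor the preceding argument. In every round the loser could gain at least $9/10$ by deviating. Hence play does not converge to a Nash equilibrium. ∎

## References

[1] E. R. Arunachaleswaran, N. Collina, J. Schneider, Pareto-optimal algorithms for learning in games, arXiv:2402.09549 (2024).

[2] W. Brown, J. Schneider, K. Vodrahalli, Is learning in games good for the learners?, arXiv:2305.19496 (2023).

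[3] N. Cesa-Bianchi, G. Lugosi, *Prediction, Learning, and Games*, Cambridge University Press (2006).

[4] Y. Deng, J. Schneider, B. Sivan, Strategizing against no-regret learners, arXiv:1909.13861 (2019).

[5] L. C. Dinh, L. Tran-Thanh, T.-D. Nguyen, A. B. Zemkoho, Last round convergence and no-instant regret in repeated games with asymmetric information, arXiv:2003.11727 (2020).

[6] D. P. Foster, S. Hart, Smooth calibration, leaky forecasts, finite recall, and Nash dynamics, *Games and Economic Behavior* 109 (2018).

[7] D. P. Foster, H. P. Young, Learning, hypothesis testing, and Nash equilibrium, *Games and Economic Behavior* 45 (2003).

[8] D. P. Foster, H. P. Young, Regret testing: learning to play Nash equilibrium without knowing you have an opponent, *Theoretical Economics* 1 (2006).

[9] D. Fudenberg, D. K. Levine, Consistency and cautious fictitious play, *Journal of Economic Dynamics and Control* 19 (1995).

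[10] F. Germano, G. Lugosi, Global Nash convergence of Foster and Young's regret testing, *Games and Economic Behavior* 60 (2007).

[11] O. Goldreich, B. Juba, M. Sudan, A theory of goal-oriented communication, *Journal of the ACM* 59 (2012).

[12] J. Hannan, Approximation to Bayes risk in repeated play, *Contributions to the Theory of Games* 3 (1957).

[13] S. Hart, A. Mas-Colell, A simple adaptive procedure leading to correlated equilibrium, *Econometrica* 68 (2000).

[14] S. Hart, A. Mas-Colell, Uncoupled dynamics do not lead to Nash equilibrium, *American Economic Review* 93 (2003).

[15] S. Hart, A. Mas-Colell, Stochastic uncoupled dynamics and Nash equilibrium, *Games and Economic Behavior* 57 (2006).

[16] S. M. Kakade, D. P. Foster, Deterministic calibration and Nash equilibrium, *Journal of Computer and System Sciences* 74 (2008).

[17] B. Mårtensson, The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization, *Systems & Control Letters* 6 (1985).

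[18] J. H. Nachbar, Beliefs in repeated games, *Econometrica* 73 (2005).

[19] T. Sadzik, Coordination in learning to play Nash equilibrium, working paper, Stanford University (2007).

[20] B. C. Schipper, Strategic teaching and learning in games, arXiv:1504.06341 (2015).

[21] S. A. Toonsi, J. S. Shamma, Higher-order uncoupled learning dynamics and Nash equilibrium, arXiv:2506.10874 (2025).

[22] B. von Stengel, Computing equilibria for two-person games, in *Handbook of Game Theory*, vol. 3, North-Holland (2002).

[23] V. Vovk, A. Takemura, G. Shafer, Defensive forecasting, *Proceedings of AISTATS* (2005).

[24] B. H. Zhang et al., Steering no-regret learners to a desired equilibrium, arXiv:2306.05221 (2023).

[25] H. Zhang, S. Du, R. Dong, A controllability perspective on steering follow-the-regularized-leader learners in games, arXiv:2603.27081 (2026).

[26] Y. Zhang, Y.-A. Ma, E. Mazumdar, Learning to steer learners in games, arXiv:2502.20770 (2025).
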